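# Feature Selection for Spatially Dependent Data: The Minimax Threshold and the Failure of Penalized Likelihood on Contiguous Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang and Maiti (2020) select the voxels that separate two classes of images by penalizing a Gaussian likelihood with Matérn covariance. We ask how large the mean difference must be for these voxels to be identifiable when the correlation range spans many voxels, and whether penalized likelihood identifies them at that level. We answer both questions up to constants depending only on the spatial dimension $d$ and the smoothness $\nu$.

Suppose that at most $s$ of $p$ voxels differ, each by at least $A$, and that the effective sample size is $N$. With range $1/h\ge s^{1/d}$ and no nugget, the minimax threshold for sign recovery is $NA^2\asymp h^{2\nu}(\log p+s^{2\nu/d})$. A sequential differencing procedure attains it in $O(p+s^2)$ operations. The threshold for the global maximizer of the penalized likelihood, with the best possible concave penalty, is $h^{2\nu}s^{1+2\nu/d}\log p$. We obtain both thresholds for every range of at least one voxel and every nugget. When a fixed region is imaged at increasing resolution, the optimal sample size stays bounded, or grows like $\log p$ with a nugget. Penalized likelihood needs order $p\log p$.

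## 1 Introduction

A classifier for brain images is expected to show where the two groups differ. The data have two relevant features: neighbouring voxels are strongly correlated, and the affected voxels tend to form regions. Li, Zhang and Maiti (2020), henceforth LZM, model the first by a Matérn covariance. They estimate a sparse mean difference by penalized maximum likelihood (PMLE) and use it in linear discriminant analysis. Their theory holds the covariance function fixed as the lattice grows. However, the range they fit to MRI data is about 62 voxels, on a grid of size $18\times22\times18$. This suggests asking what happens to feature selection when the range is long.

Let $Y_{1i}\sim N(\mu_1,\Sigma)$, $i\le n_1$, and $Y_{2i}\sim N(\mu_2,\Sigma)$, $i\le n_2$, be independent vectors in $\mathbb R^p$. Put
$$\Delta=\mu_2-\mu_1,\qquad y=\bar Y_2-\bar Y_1,\qquad N=\frac{n_1n_2}{n_1+n_2},$$
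so that $y\sim N(\Delta,\Sigma/N)$. We want to recover $\operatorname{sign}(\Delta)$.

For independent noise, the limits of this problem are known in detail (Butucea et al., 2018). Gao and Stoev (2020) study exact recovery by thresholding under dependent errors. Hall and Jin (2010) show that correlation can help in detection. Ke, Jin and Fan (2014) use differencing to select variables in long-memory and change-point models. The last two papers place the signals, or small clusters of them, at random. Kotekal and Gao (2021, 2023) allow arbitrary supports and find minimax testing and estimation rates under equicorrelation. They also observe that the usual bound for the lasso on whitened data loses the benefit of correlation.

After whitening, the problem is a sparse regression. Global minimizers of concave penalized least squares are understood under sparse eigenvalue conditions (Zhang and Zhang, 2012). The lasso can fail where $\ell_0$ penalization succeeds (Su, Bogdan and Candès, 2017). The work closest to our negative result is Gao, Tai and Aragam (2023). They show that best subset selection can itself be suboptimal for random designs generated by structural equation models, and improve it by a combinatorial search that enforces the minimum signal size. To our knowledge, neither the minimax threshold under Matérn noise nor the threshold for concave penalties has been determined.

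We find both. The minimax threshold is a sum of two terms. One contains $\log p$ and is the cost of noticing the edge of a region. The other is the cost of predicting the noise inside a region from outside it, and does not involve $p$. Penalized likelihood does much worse. To suppress noise, a penalty must charge about $\log p$ for each selected voxel. Yet the likelihood barely changes when a smooth bump is subtracted from the estimate, and one bump can erase most of a region.

Section 2 gives the minimax threshold and a procedure attaining it. Section 3 treats PMLE, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Feature selection using sequential differencing

### 2.1 Spatial models

Write $|\cdot|$ for the Euclidean norm and $\|x\|_\Omega^2=x^T\Omega x$, where $\Omega=\Sigma^{-1}$.

**A1.** The sites form the lattice $\Lambda=\{0,\dots,L-1\}^d$, with $p=L^d$. The covariance is $\Sigma=V_h+\tau^2I$, where $0<h\le1$, $\tau\ge0$ and
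$$(V_h)_{ij}=\mathcal M(h|i-j|),\qquad \mathcal M(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}x^\nu K_\nu(x).$$

**A2.** The sparsity bound is an integer with $1\le s\le c_0p$, for a sufficiently small constant $c_0$.

Thus $1/h$ is the range in voxels and $\tau^2$ is the nugget. Constants $c,C,c_0,k_0$ depend only on $d$, $\nu$ and the differencing order $q$ below. They never depend on $h,\tau,s,p$ or $N$.

Let $\mathcal B(s,A)$ be the set of vectors with at most $s$ nonzero entries, all of absolute value at least $A$. Define
$$\kappa=\tau^2+h^{2\nu},\qquad k=\min(s,h^{-d}),\qquad v=kh^d\le1 .$$
Here $k$ is the number of signal voxels that fit within one correlation range. For $0<\delta\le1/4$, put
$$\psi_\delta=\kappa\log\frac p\delta+v^{2\nu/d}\log\frac{s}{k\delta}. \tag{2.1}$$

**Theorem 1.** *Assume A1–A2. If $NA^2\le c\,\psi_\delta$, then every estimator $\hat S$ of the support, even one that knows $\Sigma$, has $P(\hat S\ne\operatorname{supp}\Delta)>\delta$ for some $\mu_1,\mu_2$ with $\Delta\in\mathcal B(s,A)$.*

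*Proof.* See Section S2.

### 2.2 The sequential differencing procedure

Fix an integer $q>\nu$. For $a\in\mathbb Z^d$, define
$$\nabla_a^q y(j)=\sum_{l=0}^q(-1)^l\binom ql\,y_{j+la}.$$
If $j+a,\dots,j+qa$ are null sites, this equals $\Delta_j$ plus differenced noise, which is small for short $a$. The procedure uses its earlier decisions to find a short step that lands only on null sites.

Let $M=\lceil(2qs+1)^{1/d}\rceil$. List $\mathcal A=\{1,\dots,M\}^d$ by increasing $|b|_\infty$, with ties in a fixed order. Write $\circ$ for the coordinatewise product.

> **Sequential differencing with threshold $t$.** A site $j$ is selected as soon as $\tilde\Delta_j$ has been computed and $|\tilde\Delta_j|>t$.
>
> 1. For each site with $|j|_\infty\le 2qM$, let $\tilde\Delta_j$ be a median of $\nabla_b^qy(j)$, $b\in\mathcal A$.
> 2. Visit the other sites by increasing $|j|_\infty$. Set $\sigma_i(j)=-1$ if $j_i\ge|j|_\infty/2$, and $\sigma_i(j)=1$ otherwise. Take the first $b\in\mathcal A$ such that, with $a=\sigma(j)\circ b$, none of $j+a,\dots,j+qa$ has been selected. Put $\tilde\Delta_j=\nabla_a^qy(j)$.
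> 3. Return $\hat\Delta_j=\tilde\Delta_j1\{|\tilde\Delta_j|>t\}$. If more than $s$ sites are ever selected, stop and return $0$.

Reusing past decisions is the idea of decision feedback in communications. Finding a clean stencil by counting the stencils that spikes can spoil is also used by Dragotti and Lu (2014). The new point is that long steps are needed only in a few places, so they do not incur a factor $\log p$.

**Theorem 2.** *Assume A1–A2. Let $t\ge C\sqrt{\psi_\delta/N}$ and $A\ge2t$. For every $\Delta\in\mathcal B(s,A)$, with probability at least $1-\delta$,*
$$\operatorname{sign}(\hat\Delta)=\operatorname{sign}(\Delta)\qquad\text{and}\qquad|\hat\Delta-\Delta|_\infty\le C\sqrt{\psi_\delta/N}.$$
*Given $y$, the procedure takes $O(p+s^2)$ operations.*

*Proof.* See Section S2.

Hence the minimax threshold is $NA^2\asymp\psi_\delta$, including its dependence on $\delta$. If $A$ is known, one may take $t=A/2$. The only information needed about the covariance is then an upper bound on $\nu$.

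## 3 Feature selection using penalized maximum likelihood estimate (PMLE)

### 3.1 The criterion

For a working covariance $\Sigma_\theta$, maximizing the penalized likelihood of LZM over the mean difference is the same as minimizing
$$Q(\beta)=\frac N2(y-\beta)^T\Sigma_\theta^{-1}(y-\beta)+\sum_{j\in\Lambda}P(|\beta_j|). \tag{3.1}$$
We have absorbed the tuning parameter and all scale factors into $P$.

**A3.** The penalty $P:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $P(0)=0$. A jump at $0$ is allowed.

**A4.** The working covariance is $\Sigma_\theta=\theta_1V_{\theta_2h}+\theta_3\kappa I$, where $\theta_1,\theta_2\in[1/2,2]$, $\theta_3\ge0$ and $|\theta_3-\tau^2/\kappa|\le1/2$.

A4 covers the true covariance and allows substantial errors in its three parameters. We call a penalty satisfying A3 *standard* in either of two cases:

- It is a multiple of $1\{x\neq0\}$.
- There are $\lambda<\infty$ and $x_0\in(0,\infty]$ such that $\lambda x/2\le P(x)\le\lambda x$ on $[0,x_0]$ and $P$ is constant on $[x_0,\infty)$.

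The lasso, SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) are standard for all values of their parameters.

### 3.2 The threshold for PMLE

Put
$$\Psi=\tau^2+k\,v^{2\nu/d}=\tau^2+\min\{h^{2\nu}s^{1+2\nu/d},\,h^{-d}\}.$$
Let $R$ be the largest odd integer not exceeding $k^{1/d}$. Let $S\subset\Lambda$ be any cube of $R^d$ sites, so that $3^{-d}k\le|S|\le s$.

**Theorem 3.** *Assume A1–A2 and $k\ge k_0$, and let $\Delta=A1_S$ with $A>0$. Each of the following holds with probability at least $1-1/p$, simultaneously for all $\theta$ in A4 and all the penalties named.*

*(a) If $NA^2\le c\,\Psi\log p$, then for no penalty satisfying A3 does a global minimizer of (3.1) have the signs of $\Delta$.*

*(b) If $NA^2\le c\,\Psi\log(p/k)$, then for every standard penalty, every global minimizer has the wrong sign (among $-1,0,1$) at $ck$ or more sites.*

*Proof.* See Section S3.

Because the statement is simultaneous, it covers tuning by cross-validation or by an oracle. It also covers any estimate of $\theta$ that falls in A4. The bound in (a) is attained.

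**Theorem 4.** *Assume A1–A2. Take $\Sigma_\theta=\Sigma$ and $P(x)=C_1\log p\cdot1\{x\ne0\}$, for a suitable absolute constant $C_1$. If $NA^2\ge C\Psi\log p$ and $\Delta\in\mathcal B(s,A)$, then with probability at least $1-1/p$ every global minimizer of (3.1) has the signs of $\Delta$.*

*Proof.* See Section S3.

When $k<k_0$ we have $\Psi\le C\kappa$, and Theorem 1 supplies the matching lower bound. So the threshold for the best concave penalty is $NA^2\asymp\Psi\log p$ in all cases.

For comparison, thresholding each $y_j$ at $A/2$ succeeds with probability at least $1-\delta$ once $NA^2\ge8(1+\tau^2)\log(2p/\delta)$, by a union bound. For $\tau=0$, $s\le h^{-d}$ and fixed $\delta$, the three methods compare as follows.

| Method | Order of $NA^2$ |
|---|---|
| Sequential differencing (minimax) | $h^{2\nu}(\log p+s^{2\nu/d})$ |
| PMLE with the best concave penalty | $h^{2\nu}s^{1+2\nu/d}\log p$ |
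| Voxelwise thresholding (sufficient) | $\log p$ |

In this case PMLE loses a factor of order $s\min(\log p,s^{2\nu/d})$. In general, once $kv^{2\nu/d}\gg1+\tau^2$, it does worse than ignoring the dependence altogether.

**Corollary 1.** *Let $h\to0$ with $\tau$ fixed, $ph^d\to D$ and $sh^d\to D_0$, where $0<D_0<c_0D<\infty$. For uniform sign recovery with probability $3/4$, the minimax threshold is $NA^2\asymp1+\tau^2\log p$. The threshold for PMLE with the best concave penalty is $NA^2\asymp p\log p$. The constants may depend on $D$, $D_0$ and $\tau$.*

*Proof.* Here $k\asymp s\asymp p$, $v\asymp1$ and $h^{2\nu}\log p\to0$. Apply Theorems 1–4. ∎

## 4 Conclusion and discussion

Long-range Matérn dependence can make feature selection much easier, even for contiguous signals. No concave coordinatewise penalty realizes this gain at its global optimum, whereas a simple sequential procedure does. Its selected set can be passed to the discriminant rule of LZM. Under the conditions of Theorem 2, the refitted classifier then equals the one built from the true support with probability at least $1-\delta$.

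The results have the following limits.

- Theorem 3 concerns global optima of the untapered criterion. An algorithm that stops at a local optimum near a good initial estimate may do better.
- Theorem 3 concerns selection. It gives no lower bound on classification error.
- The constants are not optimized, and we draw no numerical conclusion about the MRI data.

For fixed $h,\tau$ and $\delta$, both thresholds have order $\log p$. The separation therefore does not appear in the asymptotic setting of LZM.

## Remarks on the assumptions

**Remarks on A1.** The covariance of LZM takes this form after division by its partial sill. Theorem 2 extends to any Gaussian noise with covariance $\preceq\Sigma$, stationary or not. Indeed, its proof bounds finitely many fixed linear forms of the noise. This is a symmetric convex event, and Anderson's (1955) inequality applies.

**Remarks on A3.** The constraint that each coefficient is either zero or at least $A$ in absolute value is not a nondecreasing penalty. Theorem 3 therefore does not cover estimators that impose it, such as that of Gao, Tai and Aragam (2023).

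# Supplementary Material

Multiplying $y,\Delta,A,t$ by $\sqrt N$ preserves the classes of penalties, so we take $N=1$. Then $y=\Delta+\xi$ with $\xi=X+\tau Z$. Here $X$ is a stationary Matérn field and $Z$ is independent standard white noise.

The spectral density of $X$ is
$$f_h(\omega)=c_{d,\nu}\,h^{2\nu}(h^2+|\omega|^2)^{-\nu-d/2},\qquad\omega\in\mathbb R^d$$
(Stein, 1999). Thus $x^TV_hx=\int|\hat x|^2f_h$, where $\hat x(\omega)=\sum_jx_je^{ij\cdot\omega}$. We use the standard facts
$$\|x\|_\Omega^2=\sup_{z\ne0}\frac{(z^Tx)^2}{z^T\Sigma z},\qquad P(\chi^2_u>2u+3x)\le e^{-x}.$$

Put $m=\lfloor2\nu+d\rfloor+1$. Fix $\varphi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\varphi\le1$ and $\varphi=1$ on the centred cube of volume $4/5$. For a cube $S$ of $R^d$ sites with centre $j_0$, let $\phi^S_j=\varphi((j-j_0)/R)$. This vector is supported in $S$.

## S1 Proofs for the covariance bounds

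The first lemma is classical in kernel interpolation; see Schaback (1995).

**Lemma 1.** *(a) $V_h\succeq ch^{2\nu}I$, and hence $\Sigma\succeq c\kappa I$. (b) $\|\phi^S\|_\Omega^2\le Cv^{-2\nu/d}$.*

*Proof.* On $[-\pi,\pi]^d$ we have $f_h\ge ch^{2\nu}$. Parseval's identity gives (a).

For (b), write $\varphi(x)=\int e^{ix\cdot u}\check\varphi(u)\,du$. By Cauchy–Schwarz, for every $z$,
$$(z^T\phi^S)^2\le z^TV_hz\int\frac{R^{2d}|\check\varphi(R\omega)|^2}{f_h(\omega)}\,d\omega .$$
The integral equals
$$C(hR)^{-2\nu}\int|\check\varphi(u)|^2\big((hR)^2+|u|^2\big)^{\nu+d/2}du .$$
Finally, $v^{1/d}/3\le hR\le1$ and $V_h\preceq\Sigma$. ∎

**Lemma 2.** *Let $\gamma(x)=\mathcal M(h|x|)+\tau^21\{x=0\}$ on $\mathbb Z^d$, where $0<h\le2$. For every nonzero $a\in\mathbb Z^d$,*
$$\|\nabla_a^m\gamma\|_{\ell_1}\le C\big(\tau^2+\min\{h^{2\nu}|a|^{2\nu+d},\,h^{-d}\}\big).$$

*Proof.* The nugget contributes at most $2^m\tau^2$. The identity $\int_0^\infty u^{\nu-1}e^{-u-x^2/4u}du=2(x/2)^\nu K_\nu(x)$ gives
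$$\mathcal M(h|x|)=\frac{2h^{2\nu}}{\Gamma(\nu)}\int_0^\infty w^{2\nu-1}e^{-h^2w^2}G_w(x)\,dw,\qquad G_w(x)=e^{-|x|^2/4w^2}.$$

The sum of $e^{-|x+z|^2/8w^2}$ over $x\in\mathbb Z^d$ is at most $C(1+w)^d$, uniformly in $z\in\mathbb R^d$. Also, $\nabla_a^mG_w$ is, up to sign, an average of translates of $(a\cdot\partial)^mG_w$. This derivative is bounded by $C(|a|/w)^me^{-|x|^2/8w^2}$. Therefore
$$\|\nabla_a^mG_w\|_{\ell_1}\le C(1+w)^d\min(1,|a|/w)^m .$$

Drop $e^{-h^2w^2}$ and split the integral at $w=|a|\ge1$. Since $m>2\nu+d$, this gives $Ch^{2\nu}|a|^{2\nu+d}$. Dropping the minimum instead gives $Ch^{-d}$. ∎

**Lemma 3.** *If $x$ has at most $4s$ nonzero entries, then $\|x\|_\Omega^2\ge c|x|^2/\Psi$.*

*Proof.* Let $M'=\lceil(2^{m+3}s)^{1/d}\rceil$. By A2, $mM'\le L/2-1$. Put $\sigma'_i(j)=1$ if $j_i<L/2$, and $\sigma'_i(j)=-1$ otherwise. For $b\in\{1,\dots,M'\}^d$, define $z^b\in\mathbb R^\Lambda$ by
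$$(z^b)^Tw=\sum_jx_j\,\nabla^m_{\sigma'(j)\circ b}w(j)\qquad\text{for all }w\in\mathbb R^\Lambda .$$

For fixed $j$ and $l\ge1$, the map $b\mapsto j+l\sigma'(j)\circ b$ is injective. So the average over $b$ of $\big|(z^b)^Tx-|x|^2\big|$ is at most $2^m|x|_1^2/M'^d\le|x|^2/2$. Choose $b$ with $(z^b)^Tx\ge|x|^2/2$.

On each of the $2^d$ blocks where $\sigma'$ is constant, the step $a$ is constant and $|a|\le Cs^{1/d}$. On such a block, $\nabla_a^m\xi$ has covariance function $\nabla_a^m\nabla_{-a}^m\gamma$, whose $\ell_1$ norm is at most $C\Psi$ by Lemma 2. Young's inequality on each block, and the triangle inequality across blocks, give $(z^b)^T\Sigma z^b\le C\Psi|x|^2$. The variational formula for $\|x\|_\Omega^2$ finishes the proof. ∎

## S2 Proofs for the minimax threshold

**Proof of Theorem 1.** Take $\mu_1=-n_2\Delta/(n_1+n_2)$ and $\mu_2=n_1\Delta/(n_1+n_2)$, so that $y$ is sufficient.

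Suppose that $\hat S$ has error at most $\delta$ at vectors $\Delta^0,\dots,\Delta^J$ with distinct supports $S_0,\dots,S_J$. Some $i\ge1$ then has $P_0(\hat S=S_i)\le\delta/J$, while $P_i(\hat S=S_i)\ge1/2$. By the Neyman–Pearson lemma,
$$\|\Delta^i-\Delta^0\|_\Omega^2\ge\{\Phi^{-1}(1-\delta/J)\}^2\ge c\log(J/\delta). \tag{S.1}$$

First take $\Delta^0=0$ and the $p$ vectors $Ae_j$. Lemma 1(a) and (S.1) give $A^2\ge c\kappa\log(p/\delta)$.

Next choose $J=\lfloor s/R^d\rfloor\ge s/(2k)$ disjoint cubes $D_1,\dots,D_J$ of $R^d$ sites each. They fit in $\Lambda$ by A2. Let $\Delta^0$ equal $A$ on these cubes except at their centres, and $0$ elsewhere. Put $\Delta^i=\Delta^0+A\phi^{D_i}$.

All these vectors belong to $\mathcal B(s,A)$. The support of $\Delta^i$ is that of $\Delta^0$ together with the centre of $D_i$. Lemma 1(b) and (S.1) give
$$A^2\ge cv^{2\nu/d}\log\frac{s}{2k\delta}\ge\frac c2\,v^{2\nu/d}\log\frac s{k\delta}.$$
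Averaging the two bounds proves the theorem. ∎

**Lemma 4.** *Let $D\subset\mathbb Z^d$ be a cube of $\rho^d$ sites, and let $W=\max_{j\in D,\,|a|_\infty\le\rho}|\nabla_a^qX(j)|$. For $0<\eta\le1/2$, with probability at least $1-\eta$,*
$$W^2\le C\min(h\rho,1)^{2\nu}\log\frac{\max(h\rho,1)^d}{\eta}.$$
*Moreover, $\operatorname{Var}\nabla_a^qX(j)\le C(h\rho)^{2\nu}$ whenever $|a|_\infty\le\rho$.*

*Proof.* Put $\alpha=\min(\nu,1)/2$ and $u=\rho|\omega|$. The Fourier multiplier of $\nabla_a^qX(j)$ is $F_{j,a}=e^{ij\cdot\omega}(1-e^{ia\cdot\omega})^q$, and $|F_{j,a}|\le C\min(u,1)^q$.

If $|j-j'|_\infty+|a-a'|_\infty=\epsilon\rho$, so that $\epsilon\le3$, then
$$|F_{j,a}-F_{j',a'}|\le\begin{cases}C\epsilon^\alpha u^q,&u\le1,\\ C(\epsilon u)^\alpha,&u>1.\end{cases}$$
Integrate the squares against $f_h\le Ch^{2\nu}|\omega|^{-2\nu-d}$. Both integrals converge because $\alpha<\nu<q$. The variances are thus at most $C(h\rho)^{2\nu}$, and the increments have variance at most $C\epsilon^{2\alpha}(h\rho)^{2\nu}$.

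The index set, divided by $\rho$, lies in a box of bounded size in $\mathbb R^{2d}$. Dudley's entropy bound gives $EW\le C(h\rho)^\nu$. The Borell–TIS inequality then proves the claim for $h\rho\le1$. For both tools see Adler and Taylor (2007).

If $h\rho>1$, bound $W$ by $2^q\max|X|$ over a cube of side $(2q+1)\rho$. Cover that cube by $C(h\rho)^d$ cubes of side $1/h$. We have $\operatorname{Var}X(j)=1$ and $E(X(j)-X(j'))^2\le C(h|j-j'|)^{2\alpha}$. Apply the same two inequalities on each small cube and take a union bound. ∎

**Proof of Theorem 2.** In this proof $S=\operatorname{supp}\Delta$.

*Step 1: the procedure is well defined.* By A2, $3qM\le L-1$, so the median phase uses only sites of $\Lambda$.

Now let $r=|j|_\infty>2qM$ and $1\le l\le q$. Every coordinate of $j+l\sigma(j)\circ b$ lies in $[0,r-1]$. Hence this point is a site that has already been visited.

Say that a set *blocks* $b$ at $j$ if it contains one of the $q$ points following $j$ in the stencil. Each site blocks at most $q$ vectors $b$. Therefore $s$ sites block fewer than half of $\mathcal A$.

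*Step 2: counting long steps.* For $|j|_\infty>2qM$, let $b(j)$ be the first vector not blocked by $S$. It is nonrandom. Let the *scale* of $j$ be the least $\rho\in\{1,2,4,\dots\}$ with $\rho\ge|b(j)|_\infty$. To the sites of the median phase assign the scale $\bar\rho$, the least power of two that is at least $M$. Note that $\bar\rho^d\le Cs$.

Tile $\mathbb Z^d$ by cubes of $\rho^d$ sites. We claim that for $2\le\rho\le\bar\rho$,
$$\text{at most }Cs/\rho^d\text{ tiles contain a site of scale }\rho. \tag{S.2}$$

The sites of the median phase occupy a bounded number of tiles of side $\bar\rho$. Any other site $j$ of scale $\rho$ has all of $\{1,\dots,\rho/2\}^d$ blocked. So at least $(\rho/2)^d/q$ points of $S$ lie within sup-distance $q\rho$ of $j$. Each point of $S$ lies within that distance of at most $(2q+2)^d$ tiles. Double counting proves (S.2).

*Step 3: the noise.* Let $E$ be the maximum of $|\nabla_a^q\xi(j)|$ over the following nonrandom pairs $(j,a)$:

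- all $a\in\mathcal A$, when $|j|_\infty\le2qM$;
- $a=\sigma(j)\circ b(j)$, otherwise.

With probability at least $1-\delta/3$, the nugget contributes at most $2^q\tau\max_j|Z_j|\le C\tau\sqrt{\log(p/\delta)}$.

There are at most $p$ pairs of scale one. By the variance bound in Lemma 4, with probability at least $1-\delta/3$, the field $X$ contributes at most $Ch^\nu\sqrt{\log(p/\delta)}$ on these pairs.

On each tile counted in (S.2), apply Lemma 4 with $\eta_\rho=c\delta(\rho^d/s)^2$. The failure probabilities sum to at most $Cc\delta\sum_{\rho\le\bar\rho}\rho^d/s$, which is at most $\delta/3$ for small $c$. There are two cases.

If $h\rho\le1$, then $x=\rho^d/k\le C$, and
$$W^2\le C(vx)^{2\nu/d}\Big\{\log\frac s{k\delta}+|\log x|\Big\}\le Cv^{2\nu/d}\log\frac s{k\delta}.$$

If $h\rho>1$, then $v\ge c$ and $(h\rho)^d/\eta_\rho\le C(sh^d)^2/\delta\le C(s/k)^2/\delta$. The same bound on $W^2$ follows.

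Thus $E\le C'\sqrt{\psi_\delta}$ with probability at least $1-\delta$. Take the constant in the theorem larger than $C'$, so that $E<t$ on this event.

*Step 4: induction.* Work on this event. In the median phase, more than half of the values $\nabla_b^qy(j)$ lie within $E$ of $\Delta_j$. Hence so does the median.

At a later site $j$, suppose that all earlier decisions were correct. The procedure then chooses $b(j)$, and $\tilde\Delta_j-\Delta_j=\nabla_a^q\xi(j)$.

In both cases $|\tilde\Delta_j-\Delta_j|\le E<t\le A/2$. So the decision and the sign at $j$ are correct. This proves both statistical claims.

*Step 5: cost.* The median phase computes $O(s)$ medians of $O(s)$ numbers each. In the second phase, charge each rejected trial to the tuple consisting of a blocking site, $l$, $b$ and $\sigma(j)$. This tuple determines $j$, so there are at most $sqM^d2^d=O(s^2)$ rejections. There are at most $p$ successful trials. ∎

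## S3 Proofs for feature selection using PMLE

Write $\langle\cdot,\cdot\rangle_\theta$ and $\|\cdot\|_\theta$ for the inner product and norm defined by $\Sigma_\theta^{-1}$. Let $\Pi_U^\theta$ be the corresponding orthogonal projection onto vectors supported in $U$.

The logarithmic derivative of $f_{\theta_2h}$ in $\theta_2$ is uniformly bounded, and $V_h\succeq ch^{2\nu}I$. Hence, under A4,
$$c\Sigma\preceq\Sigma_\theta\preceq C\Sigma,\qquad-C\Sigma\preceq\partial\Sigma_\theta/\partial\theta_i\preceq C\Sigma. \tag{S.3}$$

We treat both parts of Theorem 3 together. In part (a), let $\ell=\log p$ and $f=0$. In part (b), let $\ell=\log(p/k)$ and $f=\lfloor\eta|S|\rfloor$, where $\eta\le1/12$ is a constant chosen below. Let $a_0=(1,0,\dots,0)$.

**Lemma 5.** *If $k_0$ is large and $c_0$ is small, then with probability at least $1-1/p$ the following hold for every $U\supset S$ with $|U\setminus S|\le f$.*

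*(i) Some stencil $\{j,j+a_0,\dots,j+ma_0\}\subset\Lambda\setminus U$ has $|\nabla_{a_0}^m\xi(j)|\ge c\sqrt{\kappa\ell}$.*

*(ii) For all $\theta$ in A4, $\|\Pi_U^\theta\xi\|_\theta^2\le C\{|S|+f\log(ep/f)+\log p\}$. The middle term is zero when $f=0$.*

*Proof.* (i) Choose at least $cp$ disjoint stencils in $\Lambda\setminus S$. By Lemma 1(a), $\xi$ has the law of $\xi'+\sqrt{c\kappa}\,Z'$, where $Z'$ is standard white noise independent of $\xi'$.

Given $\xi'$, the differences on these stencils are independent normal variables with variance at least $c\kappa$. Each exceeds $\sqrt{c\kappa\ell}/2$ in absolute value with probability at least $P(|N(0,1)|\ge\sqrt\ell/2)$. This is at least $e^{-\ell/4}$, since $\ell\ge\log(1/c_0)$ is large.

The number of exceedances therefore dominates a binomial variable with mean $\mu\ge cpe^{-\ell/4}\ge cp^{3/4}$. In part (b), $\mu\ge ck(p/k)^{3/4}>2f$. By Chernoff's bound, there are more than $f$ exceedances except with probability $e^{-\mu/8}\le1/(2p)$. The set $U$ meets at most $f$ of the stencils.

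(ii) Fix $\theta$ and $U$. By (S.3), $\|\Pi_U^\theta\xi\|_\theta^2$ is stochastically at most $C\chi^2_{|U|}$. Take a union bound over the at most $(ep/f)^f$ sets $U$ and a $1/p$-net of at most $Cp^3$ values of $\theta$. This proves (ii) on the net, with failure probability at most $1/(4p)$.

To leave the net, write
$$\|\Pi_U^\theta\xi\|_\theta^2=\|\xi\|_\theta^2-\min_{\operatorname{supp}u\subset U}\|\xi-u\|_\theta^2 .$$
By (S.3), moving $\theta$ to the nearest net point changes each term by at most $C\|\xi\|_\Omega^2/p$. Finally, $\|\xi\|_\Omega^2\le5p$ except with probability $e^{-p}$. ∎

**Proof of Theorem 3.** Work on the event of Lemma 5. Put $B=\varepsilon\sqrt{\Psi\ell}$, for a small constant $\varepsilon$, and assume $A\le B$.

Suppose that a global minimizer $\hat\beta$ has at most $f$ wrong signs. We derive a contradiction. Define
$$U=S\cup\operatorname{supp}\hat\beta,\qquad T=\{j\in S:\hat\beta_j\le0\},\qquad g=\Sigma_\theta^{-1}(y-\hat\beta).$$
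Then $|T|+|U\setminus S|\le f$.

*Step 1: the penalty must be large.* By A3, $P$ is subadditive, so $P(|\hat\beta_j\pm x|)\le P(|\hat\beta_j|)+P(x)$. Compare $\hat\beta$ with $\hat\beta\pm xe_j$, and use $(\Sigma_\theta^{-1})_{jj}\le C/\kappa$. This gives
$$P(x)\ge|g|_\infty x-Cx^2/\kappa\qquad\text{for all }x>0. \tag{S.4}$$
A similar threshold inequality appears in Zhang and Zhang (2012).

On the stencil in Lemma 5(i), both $\Delta$ and $\hat\beta$ vanish, so $\xi=\Sigma_\theta g$ there. Lemma 2, applied to the covariance function of $\Sigma_\theta$, gives
$$c\sqrt{\kappa\ell}\le|\nabla_{a_0}^m(\Sigma_\theta g)(j)|\le C\kappa|g|_\infty .$$
Take $x=\varepsilon\sqrt{\kappa\ell}$ in (S.4). Since $\kappa\le\Psi$, we have $x\le B$, and hence
$$P(B)\ge(c_1\varepsilon-C\varepsilon^2)\,\ell. \tag{S.5}$$

*Step 2: a tangent inequality.* We find $B'\in[0,B]$ such that
$$P(B)\le P(\hat\beta_j)+B'g_j\quad(j\in S\setminus T),\qquad B'|g|_\infty|T|\le2P(B)|T|. \tag{S.6}$$

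If $\hat\beta_j>0$, minimality gives $P'_-(\hat\beta_j)\le g_j\le P'_+(\hat\beta_j)$. Concavity then forces $g_j=P'(\hat\beta_j)\ge0$. It follows that $P(x)\le P(\hat\beta_j)+xg_j$ for every $x\ge0$.

- In part (a), $T$ is empty, and $B'=B$ works.
- In part (b) with the $\ell_0$ penalty, $B'=0$ works.
- For the other standard penalties, take $B'=\min(B,x_0)$, so that $P(B')=P(B)$. Letting $x\downarrow0$ in (S.4) gives $|g|_\infty\le\lambda$. Hence $B'|g|_\infty\le2P(B)$.

*Step 3: a lower bound for the criterion.* Let $\phi=\phi^S$. For large $k_0$, it equals one on at least three quarters of $S$. Put $\zeta=\Pi_U^\theta\xi$ and $w=\Delta+\zeta-\hat\beta$. For every $\beta$ supported in $U$,
$$Q(\beta)=Q_0+\tfrac12\|\Delta+\zeta-\beta\|_\theta^2+\sum_jP(|\beta_j|),\qquad Q_0=\tfrac12\|\xi-\zeta\|_\theta^2 .$$
Also, $\phi^Tg=\langle\phi,w\rangle_\theta$.

Multiply the first inequality of (S.6) by $\phi_j$ and sum over $S\setminus T$. Using the second inequality for the omitted sites, we get
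$$P(B)\big(\tfrac34|S|-3|T|\big)\le\sum_jP(|\hat\beta_j|)+B'\langle\phi,w\rangle_\theta\le Q(\hat\beta)-Q_0+\tfrac12B^2\|\phi\|_\theta^2 .$$

*Step 4: a hollow competitor.* The vector $\beta^\circ=A(1_S-\phi)$ has at most $|S|/4$ nonzero entries, all at most $B$. Thus
$$Q(\hat\beta)-Q_0\le Q(\beta^\circ)-Q_0\le\|\zeta\|_\theta^2+B^2\|\phi\|_\theta^2+\tfrac14|S|P(B).$$
Since $|T|\le|S|/12$, this and Step 3 give
$$\tfrac14|S|P(B)\le\|\zeta\|_\theta^2+\tfrac32B^2\|\phi\|_\theta^2 .$$

The two parts of Lemma 1, with (S.3), give
$$\|\phi\|_\theta^2\le C\min\{|S|/\kappa,\;v^{-2\nu/d}\}\le C|S|/\Psi .$$
Combining this with (S.5), we obtain
$$c_1\varepsilon\le C\varepsilon^2+\frac{4\|\zeta\|_\theta^2}{|S|\,\ell}. \tag{S.7}$$

By Lemma 5(ii), the last term is at most
$$C\Big\{\frac1\ell+\eta\log\frac e\eta+\frac{1+\log k}{k}\Big\}.$$
First fix $\varepsilon$ so that $C\varepsilon^2\le c_1\varepsilon/2$. Then take $\eta$ and $c_0$ small and $k_0$ large, so that the last term of (S.7) is less than $c_1\varepsilon/2$. This contradicts (S.7).

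Every global minimizer therefore has more than $f$ wrong signs. In part (b), this is at least $\eta3^{-d}k$. ∎

**Proof of Theorem 4.** Given Lemma 3, this is the usual argument for subset selection; compare Wainwright (2009). Let $S=\operatorname{supp}\Delta$ and $\lambda=C_1\log p$. All projections are orthogonal for $\|\cdot\|_\Omega$.

For $F\ne S$, put
$$U=S\cup F,\qquad u_+=|F\setminus S|,\qquad u_-=|S\setminus F|,\qquad u=u_++u_- .$$
The variables $\|(\Pi_U-\Pi_S)\xi\|_\Omega^2$ and $\|(\Pi_U-\Pi_F)\xi\|_\Omega^2$ are chi-squared with at most $u$ degrees of freedom. At most $p^u$ sets $F$ have a given $u$. So for large $C_1$, with probability at least $1-1/(2p)$, the sum of these two variables is at most $\lambda u$ for every $F\ne S$.

Work on this event, and suppose that a global minimizer has support $F\ne S$. It equals $\Pi_Fy$. Comparison with $\Pi_Sy$ gives
$$\|(\Pi_U-\Pi_F)y\|_\Omega^2-\|(\Pi_U-\Pi_S)\xi\|_\Omega^2\le2\lambda(u_--u_+).$$
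Using $\|x+z\|^2\ge\frac12\|x\|^2-\|z\|^2$, we deduce
$$\tfrac12\|\Delta-\Pi_F\Delta\|_\Omega^2+\lambda u_+\le3\lambda u_- .$$
Hence $u_-\ge1$ and $|U|\le4s$.

The vector $\Delta-\Pi_F\Delta$ is supported in $U$ and equals $\Delta$ on $S\setminus F$. Lemma 3 then gives $cA^2u_-/\Psi\le6\lambda u_-$. This is impossible when $A^2\ge C\Psi\log p$.

So every global minimizer equals $\Pi_Sy=\Delta+\Pi_S\xi$. On $S$, the vector $\Pi_S\xi$ has covariance $(\Omega_{SS})^{-1}\preceq C\Psi I$, again by Lemma 3. A union bound gives $|\Pi_S\xi|_\infty<A$ with probability at least $1-1/(2p)$. The signs are then correct. ∎
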